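# Calmness of Linear Systems under Structured Perturbations: A Short Proof by Set Inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite linear inequality systems whose right-hand side depends affinely on a parameter, measured in the supremum norm. Argáez, Cánovas and Parra bounded the calmness modulus of the feasible set mapping, above and below, by multiples of the modulus for independent perturbations of the right-hand sides. We derive their theorem, including its sharper lower bound under a kernel condition, from two inclusions between polyhedra. The only tool is the separation of a point from a closed convex set. Adding linear programming duality, we obtain a point-based formula for the modulus with any perturbation matrix, and recover their formula for systems with equalities.

**Keywords** Calmness · Structured perturbations · Feasible set mapping · Linear programming

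**Mathematics Subject Classification (2010)** 90C31 · 49J53 · 90C05 · 90C51

## 1 Introduction and Overview

The object of this note is the *feasible set mapping* $\mathcal F:\mathbb R^k\rightrightarrows\mathbb R^n$ given by

$$\mathcal F(b):=\{x\in\mathbb R^n: a_t'x\le q_t+p_t'b,\ t\in T\}. \tag{1}$$

Here $T$ is finite, the data $a_t\in\mathbb R^n$, $p_t\in\mathbb R^k$ and $q_t\in\mathbb R$ are fixed, and a prime denotes transposition. Put $T^1:=\{t\in T:p_t\ne0\}$ and $T^0:=T\setminus T^1$. If the right-hand sides indexed by $T^1$ move independently, we obtain instead

$$\mathcal G(\xi):=\{x\in\mathbb R^n: a_t'x\le\xi_t,\ t\in T^1;\ \ a_t'x\le q_t,\ t\in T^0\},\qquad \xi\in\mathbb R^{T^1}. \tag{2}$$

Two instances of (1), both taken from Argáez, Cánovas and Parra [1], are of particular interest.

*Example 1* (Blocks) The set $T$ is partitioned into $k$ blocks, and $p_t$ is the $j$-th unit vector $e_j$ for every $t$ in block $j$.

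*Example 2* (Equalities and fixed constraints) For disjoint finite sets $I,E,U$, consider the system

$$a_t'x\le b_t\ \ (t\in I),\qquad a_t'x=b_t\ \ (t\in E),\qquad a_t'x\le b_t^0\ \ (t\in U),$$

with parameter $b\in\mathbb R^{I\cup E}$. It takes the form (1) once each equality is written as $a_t'x\le b_t$, $-a_t'x\le-b_t$.

The main theorem of [1], Theorem 3 there, compares the calmness moduli of $\mathcal F$ and $\mathcal G$. The only earlier proof known to us is the original one. It passes to the inverse mapping and establishes a local formula for the distance from the nominal parameter to $\mathcal F^{-1}(x)$ [1, Proposition 3]. That step requires Hoffman's theorem [7] to discard the inactive constraints, a dual formula for the distance to a polyhedron [6, Lemma 1], and the elimination of the multipliers of the fixed constraints. Two upper limits of quotients are then compared. The exact formula for Example 2 [1, Corollary 2] also relies on results about error bounds and outer limits of subdifferentials, namely [10, Theorem 1] and [4, Theorem 3.4].

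Our proof needs none of these results and never inverts $\mathcal F$. Directly from the definition, the two moduli are the largest distances to one and the same cone from two polyhedra $Q$ and $R$. The theorem then reduces to inclusions $\alpha R\subset Q\subset\beta R$. One is Hölder's inequality, and the other takes a single separation.

Several ingredients have antecedents. Calmness of convex multifunctions was described through tangent cones in [9, 13], and our Lemma 1 is an elementary polyhedral version of that idea; compare also the homogeneous Hoffman constant of [11]. The separation step is a qualitative counterpart of the distance formula used in [1], and the rescaling of a vector to the end set comes from [1]. The duality argument of Section 3.2 is of a kind familiar from Hoffman constants [2, 12], and general dual expressions for calmness moduli appear in [14]. Point-based formulas for unstructured perturbations go back to [4, 5]; see [3] for recent work on nonlinear convex systems.

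The note is organized as follows. Section 2 contains the definitions and Lemma 1. Section 3.1 completes the proof of the main theorem, and Section 3.2 derives the point-based formulas. Section 4 recovers the estimate of [1] for convergent path-following sequences.

## 2 Preliminaries and First Results

The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with distance $d$. The dual norm and its distance are $\|\cdot\|_*$ and $d_*$. Parameters are measured by $\|\cdot\|_\infty$, and $B$ is the closed unit ball of this norm in $\mathbb R^k$, so that $\max_{u\in B}v'u=\|v\|_1$. By convention, $\operatorname{conv}\emptyset=\emptyset$, $\operatorname{cone}\emptyset=\{0\}$, $d_*(0,\emptyset)=+\infty$ and $(+\infty)^{-1}=0$.

Fix a point $(\bar b,\bar x)$ of the graph $\operatorname{gph}\mathcal F$. A number $\kappa\ge0$ is a *calmness constant* at this point if

$$d(x,\mathcal F(\bar b))\le\kappa\|b-\bar b\|_\infty\quad\text{for all }(b,x)\in\operatorname{gph}\mathcal F\text{ near }(\bar b,\bar x).$$

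The infimum of these constants is the *calmness modulus* $\operatorname{clm}\mathcal F(\bar b,\bar x)$.

Let $J:=\{t\in T:a_t'\bar x=q_t+p_t'\bar b\}$ be the set of active indices, and define

$$\begin{aligned}
Z&:=\{(u,h)\in\mathbb R^k\times\mathbb R^n: a_t'h\le p_t'u,\ t\in J\},\\
K&:=\{h:(0,h)\in Z\},\\
Q&:=\{h:(u,h)\in Z\text{ for some }u\in B\}.
\end{aligned}$$

**Lemma 1** $\operatorname{clm}\mathcal F(\bar b,\bar x)=\sup_{h\in Q}d(h,K)$.

*Proof* Translate $(\bar b,\bar x)$ to the origin. Then $q_t=0$ for $t\in J$ and $q_t>0$ otherwise. Hence, near the origin, $\operatorname{gph}\mathcal F$ coincides with the cone $Z$, and $\mathcal F(0)$ with the cone $K$. Both $\mathcal F(0)$ and $K$ contain $0$, so only their points of norm at most $2\|h\|$ matter for the distance from $h$. Thus $d(h,\mathcal F(0))=d(h,K)$ for small $h$, and $\kappa\ge 0$ is a calmness constant exactly when

$$d(h,K)\le\kappa\|u\|_\infty\quad\text{for all }(u,h)\in Z\text{ near the origin}.$$

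This inequality is automatic for $u=0$, and both sides are positively homogeneous in $(u,h)$. The condition is therefore equivalent to $d(h,K)\le\kappa$ for all $h\in Q$. □

The mapping $\mathcal G$ is itself of the form (1). At $(\bar\xi,\bar x)$, where $\bar\xi:=(q_t+p_t'\bar b)_{t\in T^1}$, it has the same active indices and the same cone $K$ as $\mathcal F$. With $J_i:=J\cap T^i$ for $i=0,1$, Lemma 1 gives

$$\operatorname{clm}\mathcal G(\bar\xi,\bar x)=\sup_{h\in R}d(h,K),\qquad R:=\{h:a_t'h\le1,\ t\in J_1;\ \ a_t'h\le0,\ t\in J_0\}. \tag{3}$$

## 3 Calmness Modulus under Structured Perturbations

### 3.1 Structured vs Independent Perturbations

When $J_1\neq\emptyset$, let $A_1$ and $P_1$ be the matrices with rows $a_t'$ and $p_t'$, $t\in J_1$, and put $C:=\operatorname{conv}\{p_t:t\in J_1\}$. The *end set* of $C$, a notion due to Hu [8], is

$$\operatorname{end}C:=\{v\in C:\mu v\notin C\text{ for all }\mu>1\}.$$

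Since $C$ is compact, each nonzero $v\in C$ has a positive multiple in $\operatorname{end}C$. Set

$$\alpha:=\min_{v\in C}\|v\|_1,\qquad \tilde\alpha:=\inf_{v\in\operatorname{end}C}\|v\|_1,\qquad \beta:=\max_{v\in C}\|v\|_1>0.$$

**Theorem 1** [1, Theorem 3] *Let $(\bar b,\bar x)\in\operatorname{gph}\mathcal F$.*

*(i) If $J_1=\emptyset$, then $\operatorname{clm}\mathcal F(\bar b,\bar x)=0$.*

*(ii) If $J_1\ne\emptyset$, then*

$$\alpha\operatorname{clm}\mathcal G(\bar\xi,\bar x)\le\operatorname{clm}\mathcal F(\bar b,\bar x)\le\beta\operatorname{clm}\mathcal G(\bar\xi,\bar x).$$

*If moreover $\ker P_1'\subset\ker A_1'$, the lower bound holds with $\tilde\alpha$ in place of $\alpha$.*

*Proof* (i) Here $Q=K$, and Lemma 1 applies.

(ii) Let $\gamma:=\alpha$, or $\gamma:=\tilde\alpha$ under the kernel condition. Since $d(\cdot,K)$ is positively homogeneous, Lemma 1 and (3) reduce the claim to

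$$\gamma R\subset Q\subset\beta R. \tag{4}$$

The second inclusion holds because $p_t'u\le\|p_t\|_1\le\beta$ for $t\in J_1$ and $u\in B$, while $p_t=0$ for $t\in J_0$.

For the first, suppose that $h\in R$ and $\gamma h\notin Q$. The constraints indexed by $J_0$ hold at $\gamma h$, so $\gamma A_1h$ lies outside the closed convex set $P_1B-\mathbb R_+^{J_1}$. Strict separation gives a vector $\lambda$ with

$$\sup\{\lambda'(P_1u-s):u\in B,\ s\ge0\}<\gamma\lambda'A_1h.$$

This forces $\lambda\ge0$ and $\lambda\ne0$, so we may scale $\lambda$ to have sum $1$. Then $v:=P_1'\lambda$ belongs to $C$, and

$$\|v\|_1<\gamma\lambda'A_1h\le\gamma. \tag{5}$$

For $\gamma=\alpha$ this is a contradiction.

For $\gamma=\tilde\alpha$, the kernel condition says that the range of $A_1$ lies in that of $P_1$. Write $A_1h=P_1g$. Then $g'p_t=a_t'h\le1$ for $t\in J_1$, so the functional $g'$ is at most $1$ on $C$. The first inequality of (5) now reads $\|v\|_1<\tilde\alpha\,g'v$. In particular $v\ne0$, so $\mu v\in\operatorname{end}C$ for some $\mu>0$, and

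$$\tilde\alpha\le\|\mu v\|_1<\tilde\alpha\,g'(\mu v)\le\tilde\alpha,$$

again a contradiction. □

**Corollary 1** [1, Corollary 1] *In Examples 1 and 2, $\operatorname{clm}\mathcal F(\bar b,\bar x)=\operatorname{clm}\mathcal G(\bar\xi,\bar x)$ at every $(\bar b,\bar x)\in\operatorname{gph}\mathcal F$.*

*Proof* We show that $Q=R$. Since $\|p_t\|_1=1$ for $t\in T^1$, we have $Q\subset R$. Conversely, let $h\in R$. In Example 1 take $u=(1,\dots,1)'$. In Example 2 take $u_t=1$ for $t\in I$ and $u_t=a_t'h$ for $t\in E$; both halves of an equality are active, so $|u_t|\le1$. In either case $u\in B$ and $(u,h)\in Z$. □

*Remark 1* The proof of this corollary in [1] asserts the kernel condition for Example 1. That condition can fail, as the system $x_1\le b$, $x_2\le b$ shows at the origin. The slip is harmless, since $\alpha=\beta=1$ for block perturbations.

### 3.2 Point-Based Formulas

For $(u,h)\in Z$ with $u\in B$, define

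$$\begin{aligned}
D(u,h)&:=\{t\in J:a_t'h=p_t'u\},\\
\Phi(u)&:=\{v\in\mathbb R^k:u'v=\|v\|_1=1\}=\operatorname{conv}\{u_je_j:|u_j|=1\},\\
\Gamma(u,h)&:=\Big\{\sum_{t\in D(u,h)}\lambda_ta_t:\ \lambda\ge0,\ \sum_{t\in D(u,h)}\lambda_tp_t\in\Phi(u)\Big\}.
\end{aligned}$$

Only finitely many sets $D(u,h)$ and $\Phi(u)$ occur. The sets $\Gamma(u,h)$ therefore form a finite family of polyhedra, possibly empty, determined by the coefficients of the active constraints.

In [1], exact point-based formulas are obtained for special choices of the vectors $p_t$ (see Remark 5 there). The next result places no restriction on them, although the family involved can be exponentially large. We use Farkas' lemma and linear programming duality: if a linear program and its dual are both feasible, then both have optimal solutions and the optimal values agree.

**Theorem 2** *For every $(\bar b,\bar x)\in\operatorname{gph}\mathcal F$,*

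$$\operatorname{clm}\mathcal F(\bar b,\bar x)=\Big(\min_{(u,h)\in Z,\ u\in B}d_*(0,\Gamma(u,h))\Big)^{-1}<+\infty.$$

*Proof* Let $w\in\Gamma(u,h)$. Then $w'h=1$, and $w'z\le0$ for all $z\in K$. Hence

$$1\le w'(h-z)\le\|w\|_*\|h-z\|\quad\text{for all }z\in K,$$

so $d(h,K)\ge1/\|w\|_*$. By Lemma 1 this proves "$\ge$". It also shows that none of the finitely many closed sets $\Gamma(u,h)$ contains $0$, so the minimum is positive.

For "$\le$", let $h_0\in Q$ with $\rho:=d(h_0,K)>0$. Separating the cone $K$ from the open ball of centre $h_0$ and radius $\rho$ gives $w$ with $\|w\|_*=1$, $w'z\le0$ on $K$, and $w'h_0\ge\rho$. Consider the dual pair

$$\max\{w'h:(u,h)\in Z,\ u\in B\},\qquad \min\Big\{\Big\|\sum_{t\in J}\lambda_tp_t\Big\|_1:\lambda\ge0,\ \sum_{t\in J}\lambda_ta_t=w\Big\}.$$

The first problem is feasible, and so is the second, by Farkas' lemma. Take optimal solutions $(u,h)$ and $\lambda$, with common value $\sigma\ge\rho$. For $v:=\sum_{t\in J}\lambda_tp_t$ we have

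$$\sigma=\sum_{t\in J}\lambda_ta_t'h\le u'v\le\|v\|_1=\sigma.$$

Equality holds throughout, so $\lambda$ vanishes outside $D(u,h)$ and $v/\sigma\in\Phi(u)$. Thus $w/\sigma\in\Gamma(u,h)$, and $d_*(0,\Gamma(u,h))\le1/\sigma\le1/\rho$. Lemma 1 finishes the proof. □

In Example 2, let $I(\bar x)$ and $U(\bar x)$ be the sets of active indices in $I$ and $U$. Then

$$R=\{h:a_t'h\le1,\ t\in I(\bar x);\ \ |a_t'h|\le1,\ t\in E;\ \ a_t'h\le0,\ t\in U(\bar x)\}.$$

Each $h\in R$ determines the sets

$$D_1=\{t\in I(\bar x):a_t'h=1\},\quad D_2^\pm=\{t\in E:a_t'h=\pm1\},\quad D_3=\{t\in U(\bar x):a_t'h=0\}.$$

Let $\mathcal D(\bar x)$ be the family of all quadruples $(D_1,D_2^+,D_2^-,D_3)$ obtained in this way.

**Corollary 2** [1, Corollary 2] *In Example 2, for every $(\bar b,\bar x)\in\operatorname{gph}\mathcal F$,*

$$\operatorname{clm}\mathcal F(\bar b,\bar x)=\Big(\min_{\mathcal D(\bar x)}d_*\big(0,\ \operatorname{conv}\{a_t,\ t\in D_1\cup D_2^+;\ -a_t,\ t\in D_2^-\}+\operatorname{cone}\{a_t,\ t\in D_3\}\big)\Big)^{-1}.$$

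*Proof* Split the equalities. By Corollary 1 it suffices to apply Theorem 2 to $\mathcal G$, whose perturbation vectors are $e_t$ for $t\in T^1$ and $0$ for $t\in T^0$. The condition defining $\Gamma(u,h)$ then says that the $\lambda_t$ with $t\in D(u,h)\cap J_1$ add up to $1$ and vanish unless $u_t=1$.

For $t\in J_1$ we have $a_t'h\le u_t\le1$. So the two conditions $t\in D(u,h)$ and $u_t=1$ together mean $a_t'h=1$. Consequently

$$\Gamma(u,h)=\operatorname{conv}\{a_t:t\in J_1,\ a_t'h=1\}+\operatorname{cone}\{a_t:t\in J_0,\ a_t'h=0\},$$

where $h$ ranges over $R$. In the original indices, these are the sets in the statement. □

## 4 Application to the Primal-Dual Path-Following Method

For completeness we recover [1, Theorem 4]. The computation is the one in [1], carried out coordinate by coordinate.

In this section $A,b,c$ are the data of the program $\min\{c'x:Ax=b,\ x\ge0\}$. Put

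$$\Omega:=\{(x,y,z):Ax=b,\ A'y+z=c,\ x\ge0,\ z\ge0\},$$

and let $\Lambda:=\{(x,y,z)\in\Omega:c'x=b'y\}$ be the primal-dual solution set. The variables carry the Euclidean norm.

Let $\mu_r\ge0$ tend to $0$. The method generates points $w^r=(x^r,y^r,z^r)$ with $w^{r+1}\in\Omega$ and

$$z_i^rx_i^{r+1}+x_i^rz_i^{r+1}=x_i^rz_i^r+\mu_r,\qquad i=1,\dots,n. \tag{6}$$

Assume that $w^r\to\bar w=(\bar x,\bar y,\bar z)$. Taking limits in (6) gives $\bar x_i\bar z_i=0$ for all $i$, so $\bar w\in\Lambda$. For $\eta\in\mathbb R^n$ define

$$\mathcal N(\eta):=\{(x,y,z)\in\Omega:\bar z_ix_i+\bar x_iz_i=\eta_i,\ i=1,\dots,n\}.$$

On $\Omega$ the nonnegative numbers $\bar z_ix_i+\bar x_iz_i$ add up to $c'x-b'y$, whence $\mathcal N(0)=\Lambda$. After splitting its fixed equalities, $\mathcal N$ is an instance of Example 2. Thus $\kappa:=\operatorname{clm}\mathcal N(0,\bar w)$ is finite and is given by Corollary 2. Finally, put $S:=\{i:\bar x_i>0\}$ and $N:=\{i:\bar x_i=0\}$.

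**Theorem 3** *Suppose that $w^r\to\bar w$ as above. For every $\varepsilon>0$ and all sufficiently large $r$,*

$$d(w^{r+1},\Lambda)\le(\kappa+\varepsilon)\big(\max\{\delta_r^S,\delta_r^N\}+\mu_r\big),$$

*where*

$$\begin{aligned}
\delta_r^S&:=\|x_S^r-\bar x_S\|\,\|z_S^{r+1}\|+\|x_S^r-x_S^{r+1}\|\,\|z_S^r\|,\\
\delta_r^N&:=\|z_N^r-\bar z_N\|\,\|x_N^{r+1}\|+\|z_N^r-z_N^{r+1}\|\,\|x_N^r\|.
\end{aligned}$$

*Proof* Put $\eta_i^r:=\bar z_ix_i^{r+1}+\bar x_iz_i^{r+1}$. Then $w^{r+1}\in\mathcal N(\eta^r)$ and $\eta^r\to0$, so $d(w^{r+1},\Lambda)\le(\kappa+\varepsilon)\|\eta^r\|_\infty$ for large $r$. For $i\in S$ we have $\bar z_i=0$, and (6) gives

$$\eta_i^r=(\bar x_i-x_i^r)z_i^{r+1}+(x_i^r-x_i^{r+1})z_i^r+\mu_r.$$

Hence $|\eta_i^r|\le\delta_r^S+\mu_r$. For $i\in N$, exchanging $x$ and $z$ gives $|\eta_i^r|\le\delta_r^N+\mu_r$. □

This implies [1, Theorem 4], where the last factor is $\delta_r^S+\delta_r^N+2\sqrt n\,\mu_r$.
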